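# STAR SEARCH WITH BOUNDED SUPPORT: SHORT PLANS DECIDE WHETHER EXHAUSTIVE SEARCH IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A particle is hidden on a star with $k$ directions according to a known distribution with bounded support, and the expected time to reach it is to be minimized. Kella [7] gave a sufficient condition for a plan which enters each direction only once to be optimal. A necessary and sufficient condition is proved here, with no further assumption on the distribution: the best such plan is optimal if and only if no plan with at most $N_k=O(k^4\log^2k)$ excursions from the origin beats it. For $k\ge3$ one cannot replace $N_k$ by $(k+1)^2/4$. For $k=2$ the condition reduces to one inequality in two variables. An explicit sufficient condition, weaker than Kella's, is also given for every $k$.

## 1. Introduction

A searcher stands at the common end point of $k$ half-lines, on one of which a particle lies. The location of the particle has a known distribution with bounded support. The searcher moves at unit speed and can change half-lines only at the origin, so that a search consists of excursions, which we call steps. The simplest plans are the exhaustive ones, which take a single step in each direction, and the best of these is found by sorting. We ask when it is optimal among all plans, including those with infinitely many steps. The notation is set up in Section 2.

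The main result (Section 3) is that if the best exhaustive plan can be beaten at all, then it can be beaten in $O(k^4\log^2k)$ steps. The bound is the same for all distributions, so the question becomes a finite dimensional one for every $k$. For two directions we answer it in closed form.

In Section 4 we give a sufficient condition which can be checked one direction at a time. In Section 5 we show that the number of steps in the main result must grow at least quadratically in $k$. The exact order of growth is left open.

For two directions this is the linear search problem of Bellman [4] and Beck [3]. Optimal plans may have infinitely many steps even when the support is bounded. Conditions under which they terminate appear in Baston and Beck [2] and, for trees, in Alpern and Lidbetter [1]. Our starting point is Theorem 3.1 of Kella [7]. Let $p_i$ be the probability of direction $i$ and $F_i$ the conditional distribution function of the distance. That theorem says that an exhaustive plan is optimal if each function $t[F_i(t)^{-1}-p_i]$ is nonincreasing on the support of $F_i$. The closest later work is [1], whose Theorem 6 gives a necessary and sufficient condition for balanced stars, those in which the $p_i$ are proportional to the lengths of the directions. That condition is an upper bound on each $F_i$. Theorem 7 of [1] states a criterion of the same form for two directions without balance. We do not use it, and Remark 2 of Section 3 indicates that it needs an additional hypothesis. Our Theorem 4.1 contains both Kella's theorem and the balanced criterion, and our Theorem 3.1 needs neither monotonicity nor balance. The other subject of [7], a conjecture of Gal, was settled by Kao, Ma, Sipser and Yin [6] and is not pursued here.

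## 2. Preliminaries

Let $k\ge2$ and let the location $(D,I)$ of the particle have a distribution $\mu$ on $(0,\infty)\times\{1,\dots,k\}$ with bounded support. Put $G_i(t)=\mu[(0,t]\times\{i\}]=p_iF_i(t)$, where $p_i>0$, and
$$b_i=\min\{t\mid G_i(t)=p_i\},\qquad \rho_i=p_i/b_i,\qquad B=b_1+\dots+b_k .$$
The directions are numbered so that $\rho_1\ge\dots\ge\rho_k$.

A **search plan** $\varphi$ is a family of **steps** $(t_n,i_n)$, with $0\le t_n\le b_{i_n}$, indexed by a finite or countable totally ordered set. Step $n$ starts at time $2\sum_{m<n}t_m$, which is assumed finite, goes to the **turning point** $(t_n,i_n)$, and returns to the origin. We call $t_n$ its length. This covers the generalized plans of [7], with their infinitesimal oscillations. Only plans which find the particle with probability one are considered.

Only finitely many steps of length at least $d>0$ precede a given step, so every location that is reached is reached in a first step. Let $w_n$, the **mass** of step $n$, be the probability that this step finds the particle, and let $R_n=\sum_{m>n}w_m$. The expected search time is $ED+2C(\varphi)$, where the **cost** is
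$$C(\varphi)=\sum_{m<n}t_mw_n=\sum_n t_nR_n. \tag{2.1}$$
A plan is **optimal** if it minimizes $C$, and it **beats** another if its cost is strictly smaller. Deleting steps of zero mass never raises the cost.

An **exhaustive search plan** (ESP) consists of the $k$ steps $(b_i,i)$ in some order. Here we disregard steps of zero length and steps taken when nothing remains to be found. By the interchange argument of Smith [8], the best ESPs are those along which $\rho_i$ is nonincreasing. We write $\psi$ for the ESP with the order $1,\dots,k$, so that
$$C(\psi)=\sum_{j<i}b_jp_i=\sum_{j<i}\frac{p_ip_j}{\max(\rho_i,\rho_j)} . \tag{2.2}$$

LEMMA 2.1: *The infimum of $C$ over all plans equals its infimum over finite plans.*

*Proof:* Given a plan and $\epsilon>0$, choose $n$ with $R_n\le\epsilon$ and put $\tau=\sum_{m\le n}t_m$. Keep finitely many of the steps $m\le n$, chosen so that the other steps $m\le n$ have total mass at most $\epsilon/(1+\tau)$, and follow the kept steps by $\psi$.

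The cost is the expected total length of the steps preceding the successful one. This length does not increase if the particle was found in a kept step. It increases by at most $B$ if the particle was found after step $n$, and by at most $\tau+B$ otherwise. Hence the cost grows by at most $\epsilon(2B+1)$. ∎

## 3. A Necessary and Sufficient Condition for Optimality of Exhaustive Search Plans

We will use the following condition: for every $j<k$ and all $s_l\in[0,b_l]$,
$$(b_j-s_j)\sum_{l>j}G_l(s_l)\ \le\ \Big(\sum_{l\ge j}s_l\Big)\sum_{l\ge j}\big[p_l-G_l(s_l)\big]. \tag{3.1}$$

THEOREM 3.1: *There are integers $N_k=O(k^4\log^2k)$, depending only on $k$, such that the following hold for every $\mu$ with bounded support.*

(i) *The plan $\psi$ is optimal if and only if no plan with at most $N_k$ steps beats it.*

(ii) *Condition (3.1) is necessary for $\psi$ to be optimal. Whenever it holds, there is an optimal plan with at most $N_k$ steps.*

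(iii) *For $k=2$, the plan $\psi$ is optimal if and only if, for all $s\in[0,b_1]$ and $u\in[0,b_2]$,*
$$(b_1-s)\,G_2(u)\le(s+u)\,[1-G_1(s)-G_2(u)]. \tag{3.2}$$

The proof uses six lemmas. The first derives (3.1), and the next two collect inequalities for plans that cannot be improved locally. The fourth bounds the number of steps such a plan needs to halve the remaining probability. The last two bound the number of halvings.

LEMMA 3.1: *If no plan with at most $2k$ steps beats $\psi$, then (3.1) holds.*

*Proof:* Let $\chi$ exhaust directions $1,\dots,j-1$, then take the steps $(s_j,j),\dots,(s_k,k)$, and then exhaust $j,\dots,k$. By (2.1),
$$0\le C(\chi)-C(\psi)=\Big(\sum_{l\ge j}s_l\Big)\sum_{l\ge j}[p_l-G_l(s_l)]-\sum_{i\ge j}(b_i-s_i)\sum_{l>i}G_l(s_l).$$
Now drop the terms with $i>j$. ∎

*Definition 3.1:* A finite plan is **tight** if no finite plan using only its turning points has a smaller cost, or the same cost and fewer steps.

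A finite set of turning points admits only finitely many plans in which all masses are positive. Hence for every finite plan there is a tight plan of no greater cost. In a tight plan all masses are positive, so the lengths increase strictly in each direction.

For the next five lemmas, assume (3.1) and fix a tight plan, with steps numbered $1,2,\dots$ and $R_0=1$. Put $\beta_n=w_n/t_n$, and let $s_j(n)$ be the greatest distance reached in direction $j$ in the first $n$ steps. If $n$ is not the last step in its direction, let $n'$ be the next one and put
$$L_n=\sum_{n<m<n'}t_m,\qquad W_n=\sum_{n<m<n'}w_m .$$
Part (a) below, and part (c) with $A=\emptyset$, come from the two modifications of a plan used in Lemma 3.1 of [7].

LEMMA 3.2: (a) *If $n'$ exists, then $\beta_nL_n\ge R_n$.*

(b) *The sequence $\beta_n$ is nonincreasing.*

(c) *Suppose that $n'$ exists. Let $A$ be a set of directions other than $i_n$, each visited before $n$, and let $n_j$ be the last step before $n$ in direction $j\in A$. Let $L$ and $W$ be the total length and mass of the steps strictly between $n$ and $n'$ whose directions are not in $A$. Then*
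$$t_nR_n+w_{n'}L\le t_{n'}W+\sum_{j\in A}(b_j-t_{n_j})R_{n_j}. \tag{3.3}$$

*Proof:* Deleting step $n$ changes the cost by $w_nL_n-t_nR_n$, which gives (a). In particular $L_n>0$, so adjacent steps have different directions. Interchanging steps $n$ and $n+1$ therefore changes the cost by $t_{n+1}w_n-t_nw_{n+1}$, which gives (b).

For (c), lengthen step $n_j$ to $s_j(n')$ for each $j\in A$, and lengthen step $n$ to $t_{n'}$. Delete step $n'$ and the steps between $n$ and $n'$ with directions in $A$. The probability remaining after a retained step does not increase. After step $n$ it becomes $W+R_{n'}$, and after each retained step between $n$ and $n'$ it falls by at least $w_{n'}$. Thus the change in cost, which is nonnegative, is at most
$$\sum_{j\in A}(b_j-t_{n_j})R_{n_j}+t_{n'}(W+R_{n'})-t_nR_n-w_{n'}L-t_{n'}R_{n'} .\qquad ∎$$

Since $R_n=W_n+R_{n'-1}$, the case $A=\emptyset$ implies
$$t_nR_{n'-1}+w_{n'}L_n\le(b_{i_n}-t_n)W_n. \tag{3.4}$$

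LEMMA 3.3: *Let $m\le n$ and $j<i_m$. Let $V$ be the sum of $s_l(n)$ over the directions $l>j$ visited in steps $m,\dots,n$. Then*
$$[b_j-s_j(n)]\,w_m\le R_n\,[s_j(n)+V]. \tag{3.5}$$

*Proof:* Write $s=s_j(n)$ and let $\sigma$ be the sum of $s_l(n)$ over the other directions $l>j$. Their visits so far all precede $m$, so by Lemma 3.2(b) the mass found in them is at least $\beta_m\sigma$. Taking $s_l=s_l(n)$ in (3.1) gives
$$(b_j-s)\beta_m(t_m+\sigma)\le R_n(s+V+\sigma).$$
As $V\ge t_m$, we have $(s+V+\sigma)/(t_m+\sigma)\le(s+V)/t_m$, and (3.5) follows. ∎

Call a run of consecutive steps $n_1,\dots,n_2$ **calm** if $R_{n_2}\ge R_{n_1-1}/2$. Let $h$ be the least integer with $2^h>4k^2$, and put
$$M=(2k+1)(h+2)k+1 .$$

LEMMA 3.4: *A calm run has fewer than $M$ steps.*

*Proof:* Put $r=R_{n_1-1}$, so that the run has total mass at most $r/2$. Suppose that $n,\dots,n+k$ belong to the run. Two of these steps share a direction. Choose such a pair $u<u'$ with $u'$ least, so that steps $n,\dots,u'-1$ have distinct directions. By Lemma 3.2,
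$$\beta_uL_u\ge R_u\ge r/2,\qquad \beta_{u'}L_u\le W_u\le R_u-r/2\le R_u/2 .$$
Hence $\beta_{u'}\le\beta_u/2$, and so
$$\beta_{n+k}\le\beta_n/2. \tag{3.6}$$
Let $m(n)$ be a longest step strictly between $u$ and $u'$. Its direction differs from $i_n$, and
$$t_{m(n)}\ge L_u/k\ge r/(2k\beta_n). \tag{3.7}$$
The steps of the run up to $u$ have length at most $r/(2\beta_u)\le L_u$. Therefore every step of the run before $m(n)$ has length at most $kt_{m(n)}$.

Call direction $j$ *short at $n$* if $b_j<r/(2k\beta_n)$. Once short, a direction stays short. An *event* is the first visit to a direction within the run, or a direction becoming short. There are at most $2k$ events. It therefore suffices to show that if $n,\dots,n+(h+2)k$ belong to the run, then an event occurs at a step in $(n,n+(h+2)k]$.

The steps $m(n)$ and $m(m(n))$ lie in $(n,n+2k)$ and have different directions. Let $j$ be the smaller direction, and let $m$ be the step with the larger one. By (3.7), $j$ is not short at $n$. If the run has not visited $j$ before $m$, then its first visit to $j$ is the required event. Otherwise $s_j(m)\le kt_m$ and $s_j(m)\le r/(2\beta_m)$. Lemma 3.3, applied to the single step $m$, then gives
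$$b_j\le s_j(m)+\frac{r\,[s_j(m)+t_m]}{w_m}\le\frac{(k+3/2)\,r}{\beta_m}\le\frac{2kr}{\beta_m}.$$
By (3.6), $\beta_{n+(h+2)k}\le2^{-h}\beta_m<\beta_m/(4k^2)$. So $j$ is short at $n+(h+2)k$. ∎

Cut the plan into consecutive **blocks**, where a block starting at $n_1$ ends at the first $n$ with $R_n<R_{n_1-1}/2$. By Lemma 3.4 a block has at most $M$ steps. Put $Q=2M$, and call step $n$ **heavy** if $w_n\ge R_{n-1}/Q$ and **light** otherwise. Every block contains a heavy step, and the last step of the plan is heavy.

A run of at most $M$ light steps is calm. By Lemma 3.4, every run of light steps therefore has fewer than $M$ steps and is calm. If $m$ is light and $n$ is the next heavy step, it follows that $R_{m-1}\le2R_{n-1}\le2Qw_n$. Since $\beta_n\le\beta_m$ and $w_m<R_{m-1}/Q$, this gives
$$R_{m-1}\le2Q\beta_mt_n,\qquad t_m\le2t_n. \tag{3.8}$$
Let $\lambda$ be the least integer with $2^\lambda\ge Q^6$. If $m$ is heavy and at least $\lambda$ whole blocks lie between $m$ and a later step $e$, then
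$$R_{e-1}\le Q^{-6}R_{m-1}\le Q^{-5}w_m. \tag{3.9}$$

LEMMA 3.5: *Let $m$ be heavy and let $j<i_m$. The heavy steps in direction $j$ after $m$ meet at most $2\lambda+4$ blocks.*

*Proof:* Suppose not. Then there are heavy steps $e<f<x<y$ in direction $j$ after $m$, with at least $\lambda$ whole blocks between $m$ and $e$, and also between $e$ and $f$.

Let $n\ge f$ be any step in direction $j$ such that $n'$ is heavy, and put $T=t_m+\dots+t_{n'-1}$. By (3.4), and by Lemma 3.3 for the steps $m,\dots,n'-1$,
$$\frac{(t_n+L_n)R_{n'-1}}{Q}\le(b_j-t_n)W_n\le\frac{R_{n'-1}TW_n}{w_m}.$$
Hence
$$t_n+L_n\le QW_nT/w_m. \tag{3.10}$$
We estimate $T$ in two ways. Splitting the sum at $e$ and at $n$ gives
$$T\le\frac{Qw_m}{\beta_e}+\frac{R_{e-1}}{\beta_n}+(t_n+L_n).$$
Insert this in (3.10), divide by $t_n+L_n$, and use $W_n\le\beta_nL_n$ and $W_n\le R_{e-1}$. The result is
$$1\le Q^2\beta_n/\beta_e+2QR_{e-1}/w_m .$$
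By (3.9) the last term is at most $1/2$, so
$$\beta_n\ge\beta_e/(2Q^2). \tag{3.11}$$

We also have $T\le R_{m-1}/\beta_{n'}\le Qw_m/\beta_{n'}$, so (3.10) gives $\beta_{n'}t_n\le Q^2W_n$. Here $W_n\le R_{f-1}\le Q^{-6}R_{e-1}$, while $t_n\ge t_e\ge R_{e-1}/(Q\beta_e)$. Consequently
$$\beta_{n'}\le\beta_e/Q^3. \tag{3.12}$$
Apply (3.12) with $n'=x$ and (3.11) with $n'=y$. In the latter case $n\ge x$, so $\beta_e/(2Q^2)\le\beta_x\le\beta_e/Q^3$. This is impossible, as $Q>2$. ∎

LEMMA 3.6: *If all heavy steps in $\ell$ consecutive blocks have the same direction $c$, then $\ell\le2\lambda+k+1$.*

*Proof:* Suppose that $\ell\ge2\lambda+k+2$, and choose a heavy step $m_a$ in the $a$th of these blocks. If $n$ is a step in direction $c$ with $m_1\le n<m_\ell$, then the steps between $n$ and $n'$ are light. Thus $W_n\le R_n/2$, and (3.3) with $A=\emptyset$ gives $t_{n'}\ge2t_n$. In particular $t_{m_{a+1}}\ge2t_{m_a}$.

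Put $e=m_{\lambda+2}$. The $k$ intervals $(m_a,m_a')$ with $\lambda+2\le a\le\lambda+k+1$ are disjoint. Each of the $k-1$ directions other than $c$ has its first visit after $e$ in at most one of them. So for one of these values of $a$, with $n=m_a$, every direction visited in $(n,n')$ has already been visited in $(e,n)$. Put $\tau=t_{m_{a+1}}$. Then
$$t_n<t_{n'}\le\tau,\qquad b_c\ge2^\lambda\tau\ge Q^6\tau .$$
We apply (3.3), taking for $A$ the set of directions $j<c$ visited in $(n,n')$.

By (3.8), the steps $m_1,\dots,n$ all have length at most $2t_n$. For $j\in A$ we have $e<n_j<n$, so Lemma 3.3 for these steps gives $(b_j-t_{n_j})w_{m_1}\le2kt_nR_n$. By (3.9), $R_{n_j}\le Q^{-5}w_{m_1}$. Therefore
$$\sum_{j\in A}(b_j-t_{n_j})R_{n_j}\le2k^2Q^{-5}t_nR_n. \tag{3.13}$$

A step $v\in(n,n')$ whose direction is not in $A$ is light and has $i_v>c$. The next heavy step has length at most $\tau$, so $R_vt_v\le2Q\tau w_v$ by (3.8). Lemma 3.3, applied to the single step $v$ and the direction $c$, gives
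$$(b_c-t_n)w_v\le R_v(t_n+t_v)\le t_nR_n+2Q\tau w_v .$$
Since $b_c-t_n-2Q\tau\ge Q^5\tau\ge Q^5t_{n'}$, we obtain $t_{n'}w_v\le Q^{-5}t_nR_n$. There are fewer than $M$ such steps, so
$$t_{n'}W\le MQ^{-5}t_nR_n. \tag{3.14}$$
Now (3.3), (3.13) and (3.14) give $Q^5\le2k^2+M\le Q$, a contradiction. ∎

*Proof of Theorem 3.1:* Assume (3.1) and consider a tight plan. Let $c_a$ be the largest direction of a heavy step in the first $a$ blocks. Call block $a$ *ordinary* if $a>1$, $c_a=c_{a-1}$, and all its heavy steps have direction $c_a$.

At most $k$ blocks have $a=1$ or $c_a>c_{a-1}$. Any other block which is not ordinary contains a heavy step in some direction $j$ that comes after the first heavy step with direction greater than $j$. By Lemma 3.5, at most $k(2\lambda+5)$ blocks in all are not ordinary. By Lemma 3.6, each of them is followed by at most $2\lambda+k+1$ consecutive ordinary blocks. Hence the number of steps is at most
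$$N_k=Mk(2\lambda+5)(2\lambda+k+2).$$
As $M=O(k^2\log k)$ and $\lambda=O(\log k)$, this is $O(k^4\log^2k)$.

By Lemma 2.1, the infimum of $C$ is thus its infimum over plans with $N_k$ steps, zero lengths being allowed. These plans form a finite union of compact sets. On each of them $C$ is lower semicontinuous, because $R_n=1-\sum_iG_i(s_i(n))$ and each $G_i$ is upper semicontinuous. So the infimum is attained. With Lemma 3.1 this proves (ii).

If no plan with at most $N_k$ steps beats $\psi$, then (3.1) holds, since $N_k\ge2k$. By (ii) one of these plans is optimal, and hence so is $\psi$. This proves (i), the converse being trivial.

For $k=2$, conditions (3.1) and (3.2) coincide, and it remains to show that (3.2) implies $C(\varphi)\ge C(\psi)$ for tight $\varphi$. A tight plan alternates between the two directions. At no cost we may add $(0,1)$ at the start and $(b_2,2)$ at the end where needed, so that the plan starts in direction 1 and ends with $(b_1,1),(b_2,2)$. If it has more than two steps, delete the first two, say $(s,1)$ and $(u,2)$. The cost changes by
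$$(t_3-s)G_2(u)-(s+u)[1-G_1(s)-G_2(u)]\le0 .$$
Repeating this deletion leads to $\psi$, which proves (iii). ∎

*Remarks and Special Cases:*

1. No regularity of the $G_i$ was used. Atoms, gaps in the support and infinite derivatives at the origin are all allowed.

2. Even for $k=2$, optimality of $\psi$ cannot be characterized by separate bounds on $G_1$ and $G_2$ which depend only on the $p_i$ and $b_i$. Let $b_1=b_2=1$, $p_1=3/5$ and $p_2=2/5$, with all the mass initially at the end points. Consider moving mass $1/5$ to distance $1/100$ in direction 1, and moving mass $6/25$ to distance $1/3$ in direction 2. It is enough to check (3.2) when each of $s,u$ is zero or an atom, and it holds after either move alone. After both moves it fails at $(s,u)=(1/100,1/3)$, where the left side is $0.2376$ and the right side is less than $0.193$.

## 4. An Explicit Sufficient Condition

The next condition involves one distribution function at a time. We write $x^+=\max(x,0)$.

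THEOREM 4.1: *Suppose that for every $i$ and every $0<t<b_i$,*
$$\sum_{j\ne i}p_j\left(\frac{G_i(t)}{\max(\rho_i,\rho_j)}-t\right)^{+}\le t\,[p_i-G_i(t)]. \tag{4.1}$$
*Then $\psi$ is optimal. If all these inequalities are strict, the only optimal plans are the ESPs along which $\rho_i$ is nonincreasing. Conversely, if $\psi$ is optimal, then (4.1) holds for every $i$ with $\rho_i=\rho_k$.*

*Proof:* Let $\varphi$ be any plan, finite or not, in which all masses are positive. In (2.1), the pairs of steps with a common direction contribute $\sum_nt_n[p_{i_n}-G_{i_n}(t_n)]$. A pair $m,n$ with different directions contributes $t_mw_n$ or $t_nw_m$. With $\theta=\max(\rho_{i_m},\rho_{i_n})$, each of these is at least
$$\frac{w_mw_n}{\theta}-w_n\Big(\frac{w_m}{\theta}-t_m\Big)^+-w_m\Big(\frac{w_n}{\theta}-t_n\Big)^+ .$$
These expressions are absolutely summable, and by (2.2) their first terms add up to $C(\psi)$. Since $w_n\le G_{i_n}(t_n)$,
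$$C(\varphi)-C(\psi)\ge\sum_n\left\{t_n[p_{i_n}-G_{i_n}(t_n)]-\sum_{j\ne i_n}p_j\Big(\frac{G_{i_n}(t_n)}{\max(\rho_{i_n},\rho_j)}-t_n\Big)^+\right\}.$$
The $n$th term vanishes if $t_n=b_{i_n}$, and is nonnegative by (4.1) otherwise. So $\psi$ is optimal.

In the strict case, equality forces $t_n=b_{i_n}$ for all $n$, so that $\varphi$ is an ESP. An optimal plan has no step with $w_n=0$ and $t_nR_n>0$, since deleting it would lower the cost. This gives the second assertion.

For the converse, let $\rho_i=\rho_k$ and take a best ESP which ends with direction $i$. Insert the step $(t,i)$ right after the directions $j\ne i$ with $\rho_j\ge G_i(t)/t$, or at the start if there are none. The cost changes by
$$t[p_i-G_i(t)]-\sum_{j\ne i}\big(b_jG_i(t)-tp_j\big)^+,$$
which is the right side of (4.1) minus the left side. ∎

*Remarks and Special Cases:*

1. Theorem 4.1 contains Theorem 3.1 of [7]. Under the hypothesis of the latter, $t[F_i(t)^{-1}-p_i]\ge b_i(1-p_i)$ on the support, and hence for all $t<b_i$ with $F_i(t)>0$. This rearranges to
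$$(1-p_i)\big(G_i(t)/\rho_i-t\big)\le t\,[p_i-G_i(t)],$$
which implies (4.1). The same is true of the strict versions.

2. The gain goes beyond the removal of monotonicity. For $k=2$ and $b_1=b_2=1$, the hypothesis of [7] forces $G_2(t)\le t/(t+p_1/p_2)$. In direction 2, (4.1) asks only for $G_2(t)\le t/(t+1)$. The slopes of these bounds at the origin differ by the factor $p_1/p_2$, which can be arbitrarily large.

3. If the star is balanced, then every $\rho_i$ equals $1/B$, so (4.1) is necessary as well as sufficient. It reduces to $G_i(t)\le t/(t+B-b_i)$, and we recover the characterization of balanced stars in Theorem 6 of [1].

## 5. On the Number of Steps in the Test

When $k=2$, the proof of Theorem 3.1 shows that it is enough to compare $\psi$ with plans that visit each direction at most twice. For general $k$, no fixed number of visits per direction is enough.

THEOREM 5.1: *For every $k\ge3$ there is a distribution with finite support for which $\psi$ is not optimal, but every plan that beats $\psi$ has more than $(k+1)^2/4$ steps.*

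Since the cost is linear in $\mu$, we do not normalize the total mass. For finite support it suffices to consider **plain** plans, in which all turning points are atoms and all masses are positive. Any plan can be made plain without raising its cost or its number of steps.

We pass through an auxiliary problem, modeled on scheduling with rejection (Engels et al. [5]). It has some compulsory directions, carrying finitely many atoms, and $r$ optional directions. Optional direction $j$ has one atom, of mass $y_j$ at distance $a_j$, and a reward $\gamma_j>0$. A *solution* is a set $S\subseteq\{1,\dots,r\}$ together with a plain plan $\varphi$ for the star formed by $S$ and the compulsory directions. Its *value* is
$$v(S,\varphi)=C(\varphi)-\sum_{j\in S}\gamma_j .$$
Call a solution *trivial* if $S=\emptyset$ and $\varphi$ is an ESP, and let $v^*$ be the least value of a trivial solution.

LEMMA 5.1: *Suppose that some solution has value less than $v^*$, and that every nontrivial solution of value at most $v^*$ has at least $N$ steps. Then there is a distribution with finite support, on a star with one more direction, for which $\psi$ is not optimal and every plan that beats $\psi$ has at least $N+r+1$ steps.*

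*Proof:* Label the optional directions $1,\dots,r$ and the new one $r+1$. Put $a_{r+1}=1$ and $Y_j=(r+2-j)a_j$. For large $\Lambda$, add an atom of mass $\Lambda Y_j$ at distance $a_j-\delta_j$ in each direction $j\le r+1$, where $\delta_{r+1}=0$ and
$$\delta_j=\frac{\gamma_j+y_j(a_j+\dots+a_{r+1})}{\Lambda(Y_{j+1}+\dots+Y_{r+1})},\qquad j\le r .$$
Viewed as sequences of atoms, the plain plans form a finite set which does not depend on $\Lambda$.

As $\Lambda\to\infty$, the quantity $C/\Lambda$ tends to the cost computed with only the masses $Y_j$ at the distances $a_j$. Since $Y_j/a_j$ is strictly decreasing, this limit is least exactly for the plans whose first $r+1$ steps have the directions $1,\dots,r+1$ in that order. For large $\Lambda$ these plans, which include ESPs, beat all other plain plans.

For such a plan, let $S$ be the set of $j\le r$ for which step $j$ turns at $a_j-\delta_j$. The steps after the first $r+1$ form a plan $\varphi$ such that $(S,\varphi)$ is a solution. Every solution arises in this way, and the trivial ones correspond to the ESPs. By (2.1), with a constant $c_\Lambda$ which does not depend on the solution, the total cost is
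$$c_\Lambda+\sum_{j\in S}\Big[y_j\sum_{l=j}^{r+1}a_l-\delta_j\Lambda\sum_{l>j}Y_l\Big]+C(\varphi)+O(1/\Lambda)=c_\Lambda+v(S,\varphi)+O(1/\Lambda).$$
Taking $\Lambda$ large gives the result. ∎

*Proof of Theorem 5.1:* Put $r=\lfloor(k-1)/2\rfloor$, $q=k-r-2$ and $H=r+2$. The optional directions have $a_j=H^{2j}$ and $y_j=H^{-2j}$. There are $q+1$ compulsory directions:

- one *long* direction, with mass $x$ at distance $d$ and mass $z=H^{-2r-2}$ at distance $b$;
- $q$ *small* directions, each with mass $\eta H^{-2u-1}$ at distance $\eta H^{2u+1}$ for $u=0,\dots,r$, where $\eta>0$ will be small.

Let $\Phi(S)$ be the sum of $\min(a_jy_l,a_ly_j)$ over the pairs in $S$, and let $\Phi^*=\Phi(\{1,\dots,r\})$. Put
$$\Gamma=\Phi^*+1,\qquad d=(r\Gamma-\Phi^*)/z,\qquad \gamma_j=dy_j+za_j+\Gamma .$$
The reward $\gamma_1$ will be adjusted by $O(\eta)$ at the end. Choose $x\ge d$ with $xa_j\ge\gamma_j+1$ for all $j$, and then $b>d$ with $(x+z)/b\le H^{-4r-2}$.

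For any choice of turning points, the ratios $w_n/t_n$ decrease along each direction, so the steps can be taken in order of nonincreasing ratio. By (2.1), the least cost for that choice is the sum of $\min(t_mw_n,t_nw_m)$ over all pairs of steps. The ratios of the optional and small steps lie in $[H^{-4r-2},1]$. Thus the step to $b$ may be taken last, and the step to $d$, if there is one, first.

Ignore the small directions for the moment. If the long direction is searched in one step, the least value is
$$\Phi(S)+\sum_{j\in S}[(x+z)a_j-\gamma_j].$$
This is $0$ for $S=\emptyset$ (Case 0) and at least $1$ otherwise. If it is searched in two steps, the least value is
$$\Phi(S)+dz+\sum_{j\in S}(dy_j+za_j-\gamma_j)=\Phi(S)-\Phi^*+\Gamma(r-|S|).$$
This is $0$ for $S=\{1,\dots,r\}$ (Case 1) and at least $1$ otherwise. The small directions contribute $O(\eta)$, so only Cases 0 and 1 matter when $\eta$ is small. Pairs consisting of two small steps contribute $O(\eta^2)$.

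In Case 0, the term of order $\eta$ is $x+z$ times the total length of the small steps. It is least, say $\eta A_0$, exactly when each small direction is searched in one step. Hence $v^*=\eta A_0+O(\eta^2)$, and for small $\eta$ every nontrivial solution in Case 0 has a larger value.

In Case 1, consider a small step which finds the atoms numbered $u_1,\dots,u_2$. It has length $\eta\ell$ and mass $\eta\omega$, where $\ell=H^{2u_2+1}$ and $\omega\ge H^{-2u_1-1}$. Its contribution to the coefficient of $\eta$ is
$$d\omega+\Big[z\ell+\sum_{j=1}^r\min(\ell y_j,\omega a_j)\Big].$$
The terms $d\omega$ add up to a constant. If $u_1=u_2$, each of the $r+1$ terms in the bracket is at most $1/H$, so the bracket is less than $1$. If $u_1<u_2$, the term with $j=u_1+1$ is at least $H$. Thus the brackets of a small direction total less than $H-1$ if all its atoms are turning points, and at least $H$ otherwise. Let $A_1$ be the coefficient of $\eta$ when all small atoms are turning points. Every other choice has a coefficient of at least $A_1+1$.

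Now add $\eta(A_1-A_0+\tfrac12)$ to $\gamma_1$, which leaves Case 0 unchanged. In Case 1, the least value becomes $v^*-\eta/2+O(\eta^2)$ if all atoms are turning points, and at least $v^*+\eta/2+O(\eta^2)$ otherwise. For small $\eta$, Lemma 5.1 therefore applies with $N=q(r+1)+r+2$. The resulting star has $q+r+2=k$ directions, and
$$N+r+1=(k-r)(r+1)+1=\lfloor(k+1)^2/4\rfloor+1 .\qquad ∎$$

## References

[1] S. Alpern and T. Lidbetter, *Search and delivery man problems: when are depth-first paths optimal?*, European J. Oper. Res. **285** (2020), 965–976. Theorem numbers refer to arXiv:1910.13178.

[2] V. Baston and A. Beck, *Generalizations in the linear search problem,* Isr. J. Math. **90** (1995), 301–323.

[3] A. Beck, *On the linear search problem,* Isr. J. Math. **2** (1964), 221–228.

[4] R. Bellman, *Problem 63-9, An optimal search,* SIAM Rev. **5** (1963), 274.

[5] D. W. Engels, D. R. Karger, S. G. Kolliopoulos, S. Sengupta, R. N. Uma and J. Wein, *Techniques for scheduling with rejection,* J. Algorithms **49** (2003), 175–191.

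[6] M.-Y. Kao, Y. Ma, M. Sipser and Y. Yin, *Optimal constructions of hybrid algorithms,* J. Algorithms **29** (1998), 142–164.

[7] O. Kella, *Star search — a different show,* Isr. J. Math. **81** (1993), 145–159.

[8] W. E. Smith, *Various optimizers for single-stage production,* Naval Res. Logist. Quart. **3** (1956), 59–66.
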